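# A short proof that consistent possibilistic bases translate into min-based graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Benferhat, Dubois, Garcia and Prade showed how to turn a consistent propositional possibilistic base into a min-based possibilistic graph, along any ordering of the variables. The graph defines the same possibility distribution as the base. Its tables are the conditionals of this distribution, and each variable is non-interactive with its non-descendants given its parents. This paper gives a short, self-contained proof. The variables are eliminated using only the equation that defines conditioning, so the tables are correct by definition and no preliminary rewriting of the base is needed. The same argument, with one further observation, proves the original algorithm correct. The translations from min-based and product-based graphs to bases are also proved.

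## 1 Introduction

A possibility distribution can be described compactly by a set of weighted formulas [6], or by a directed acyclic graph with a conditional table at each node. Benferhat, Dubois, Garcia and Prade [1] connected the two descriptions. Going from a graph to a base is easy. Their main result goes the other way, for conditioning based on the minimum. It is delicate because the tables of a min-based graph need not be the conditionals of the distribution they generate. The treatment in [1] has four propositions on rewriting a base (Propositions 9–12) and a six-step algorithm. Separate results then give the joint distribution, the recovery of the tables and independence (Propositions 13, 14 and 8).

The proof below writes the true conditionals of the base into the tables from the start. There is then nothing to recover, and it remains to show that no information is lost. This follows from one pair of inequalities: what replaces a group of formulas is entailed by the whole base, and entails the group. Clausal form, subsumption, complete extensions and the search for hidden dependencies all disappear. Independence follows from a greedy choice of values. The algorithm of [1] satisfies the same pair of inequalities, so the result is also obtained in its original form.

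Several ingredients are borrowed. The elimination order and the choice of parents are those of [1], and follow the pattern of directional resolution [5] and bucket elimination [4]. Reading conditionals off a triangulated structure is classical in probability [9]. Computing table entries by inference from the base is done for product-based graphs in [3], where it comes with marginalized bases and a search for hidden parents. The greedy argument is the possibilistic form of barren node removal [10] and of backtrack-free model generation [5]. The paper [1] omits its proofs, and I was unable to consult those in its journal version [2]. My comparison is therefore with the sequence of results in [1].

Section 2 fixes the notation. Section 3 translates graphs into bases. Section 4 deals with independence and with the recovery of tables. Section 5 proves the main result. No outside result is used in the proofs.

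## 2 Background

### 2.1 Possibilistic bases

Let $X_1,\dots,X_n$ be binary variables. An *instance* of a set of variables is an assignment to them, identified with a conjunction of literals. The empty set has the single instance $\top$. Juxtaposition denotes conjunction, and $\omega$ denotes an instance of all the variables.

A *base* $\Sigma$ is a finite set of pairs $(p,\alpha)$, where $p$ is a propositional formula and $0<\alpha\le 1$. Pairs of weight $0$ are discarded whenever a construction produces them. With $\min\emptyset=1$ and $\max\emptyset=0$, put

$$\pi_\Sigma(\omega)=\min\{1-\alpha:(p,\alpha)\in\Sigma,\ \omega\models\neg p\},\qquad \Pi_\Sigma(p)=\max\{\pi_\Sigma(\omega):\omega\models p\}.$$

The distribution of a union of bases is thus the minimum of their distributions. Two bases are *equivalent* if they have the same distribution. A base is *consistent* if its distribution reaches $1$.

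Write $\Sigma\vdash(p,\alpha)$ when the formulas of weight at least $\alpha$ classically entail $p$. The models of these formulas are the $\omega$ with $\pi_\Sigma(\omega)>1-\alpha$. Hence

$$\Sigma\vdash(p,\alpha)\iff \Pi_\Sigma(\neg p)\le 1-\alpha\iff \Sigma\cup\{(p,\alpha)\}\text{ is equivalent to }\Sigma. \tag{1}$$

For a possibility measure $\Pi$, min-based conditioning [8] sets $\Pi(q\mid p)=1$ if $\Pi(pq)=\Pi(p)$, and $\Pi(q\mid p)=\Pi(pq)$ otherwise. In both cases

$$\Pi(pq)=\min\big(\Pi(q\mid p),\Pi(p)\big). \tag{2}$$

### 2.2 Possibilistic graphs

Consider a directed acyclic graph (DAG) on the variables. A *table* at a node $X$ gives a number $t(x\mid u)\in[0,1]$ for each instance $x$ of $X$ and each instance $u$ of its parents $\mathrm{Par}(X)$. The table is *normalized* if $\max_x t(x\mid u)=1$ for every $u$.

**Definition 1:** A *possibilistic graph* is a DAG with a normalized table at each node.

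At each node, $\omega$ *selects* the one entry $t(x\mid u)$ with $\omega\models xu$. Whether or not the tables are normalized, let $\pi_m(\omega)$ be the minimum of the selected entries and $\pi_*(\omega)$ their product. A graph is *min-based* or *product-based* according to which is taken as its joint distribution. The possibility measure of $\pi_m$ is written $\Pi_m$.

The *non-descendants* of $X$ are the nodes other than $X$ that cannot be reached from $X$. They include its parents. Independence is understood, as in [1], in the following sense (see also [7]).

**Definition 2:** Sets of variables $X$ and $Y$ are *non-interactive* given $U$ if $\Pi(xy\mid u)=\min(\Pi(x\mid u),\Pi(y\mid u))$ for all their instances $x,y,u$.

Except where products occur, only the order of $[0,1]$ and its reversal are used. The min-based results therefore hold on a finite linear scale too.

## 3 From graphs to bases

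Associate with a table $t$ the base

$$C(t)=\{(\neg x\vee\neg u,\ 1-t(x\mid u))\}_{x,u}.$$

**Proposition 1:** Consider a DAG with a table at each node.

(a) $\pi_{C(t)}(\omega)$ is the entry of $t$ selected by $\omega$. Hence the union of the bases $C(t)$ has distribution $\pi_m$.

(b) List this union as $(c_j,1-s_j)$, $j\in J$. The base made of the pairs $\big(\bigvee_{j\in S}c_j,\ 1-\prod_{j\in S}s_j\big)$, for $\emptyset\ne S\subseteq J$, has distribution $\pi_*$.

*Proof.* The clause $\neg x\vee\neg u$ is false at $\omega$ exactly when $\omega$ selects $t(x\mid u)$. This gives (a). For (b), let $F$ be the set of $j$ such that $c_j$ is false at $\omega$. The disjunction indexed by $S$ is false exactly when $S\subseteq F$. The least of the corresponding products is $\prod_{j\in F}s_j=\pi_*(\omega)$, read as $1$ if $F$ is empty. ∎

These are the two translations of [1, Section 3], the second written in closed form.

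## 4 Independence and recovery of the tables

Both questions are settled by one identity.

**Proposition 2:** In a min-based graph, let $X$ be a node with table $t$. Let $e$ be an instance of a set of non-descendants of $X$ containing $\mathrm{Par}(X)$, and let $u$ be its restriction to $\mathrm{Par}(X)$. Then, for each instance $x$ of $X$,

$$\Pi_m(xe)=\min\big(t(x\mid u),\Pi_m(e)\big).$$

*Proof.* Every model of $xe$ selects $t(x\mid u)$ and satisfies $e$, which gives $\le$.

Conversely, take a model of $e$ of degree $\Pi_m(e)$ and give $X$ the value $x$. Visit the descendants of $X$, parents before children, and give each a value whose entry is $1$ under the current values of its parents. The result satisfies $xe$. It selects $t(x\mid u)$ at $X$ and $1$ at each descendant. Every other node has kept its value, and so have its parents. Its entry is therefore unchanged, and is at least $\Pi_m(e)$. ∎

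**Proposition 3:** In a min-based graph, let $Y$ be a set of non-descendants of $X$ disjoint from $\mathrm{Par}(X)$. Then $X$ and $Y$ are non-interactive given $\mathrm{Par}(X)$ under $\Pi_m$.

*Proof.* Apply Proposition 2 to $e=uy$ and to $e=u$. Since $\Pi_m(uy)\le\Pi_m(u)$,

$$\Pi_m(xuy)=\min\big(t(x\mid u),\Pi_m(u),\Pi_m(uy)\big)=\min\big(\Pi_m(xu),\Pi_m(uy)\big).$$

Conditioning on $u$ sends the value $\Pi_m(u)$ to $1$ and fixes all smaller values. This map is nondecreasing, so it commutes with the minimum. ∎

The next proposition is used only in Section 5.3. Its hypothesis is noted in [1, Section 4] to be necessary for recovery. It is also sufficient, and it forces normalization.

**Proposition 4:** Consider a DAG with tables that are not assumed normalized. Suppose that each entry satisfies $t(x\mid u)=1$ or $t(x\mid u)<\Pi_m(u)$. Then the tables are normalized, and $\Pi_m(x\mid u)=t(x\mid u)$ for every entry.

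*Proof.* Each model of $u$ selects one of the entries $t(\cdot\mid u)$. The largest of them is thus at least $\Pi_m(u)$, and by hypothesis it equals $1$. Proposition 2 now gives $\Pi_m(xu)=\min(t(x\mid u),\Pi_m(u))$. If the entry is $1$, then $\Pi_m(xu)=\Pi_m(u)$. Otherwise $\Pi_m(xu)=t(x\mid u)<\Pi_m(u)$. In both cases the conditional equals the entry. ∎

## 5 From bases to min-based graphs

Fix a consistent base $\Sigma$ and any numbering $X_1,\dots,X_n$ of its variables. Write $\pi=\pi_\Sigma$ and $\Pi=\Pi_\Sigma$. The task set in [1] is to build a min-based graph from the formulas of $\Sigma$, without first tabulating $\pi$. It must have $\mathrm{Par}(X_i)\subseteq\{X_{i+1},\dots,X_n\}$ and meet three requirements:

- **(R1)** $\pi_m=\pi$.
- **(R2)** Every entry $t(x\mid u)$ equals $\Pi_m(x\mid u)$.
- **(R3)** Given its parents, each variable is non-interactive with its other non-descendants.

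Consistency cannot be dropped. In any possibilistic graph, choosing values with entry $1$, parents first, gives an interpretation of degree $1$.

### 5.1 Eliminating the variables

The procedure keeps a finished base $\Gamma$ and a pending base $\Delta$. Initially $\Gamma=\emptyset$ and $\Delta=\Sigma$.

For $i=1,\dots,n$:

**(a)** Optionally, replace $\Delta$ by any base on $X_i,\dots,X_n$ that leaves $\pi_{\Gamma\cup\Delta}$ unchanged.

**(b)** Remove from $\Delta$ the set $K$ of formulas mentioning $X_i$. Let $\mathrm{Par}(X_i)$ be the set of other variables occurring in $K$.

**(c)** Choose a table $t_i$ at $X_i$ and a base $H$ on $\mathrm{Par}(X_i)$ such that, for all instances $x$ of $X_i$ and $u$ of $\mathrm{Par}(X_i)$,

$$\Pi(xu)\ \le\ \min\big(t_i(x\mid u),\pi_H(u)\big)\ \le\ \pi_K(xu). \tag{3}$$

Add $C(t_i)$ to $\Gamma$ and $H$ to $\Delta$.

The values $\pi_K(xu)$ and $\pi_H(u)$ make sense because $xu$ fixes all the variables of $K$, and $u$ those of $H$. After stage $i$, the base $\Delta$ mentions only $X_{i+1},\dots,X_n$. So parents have larger indices than their children, and the graph is acyclic.

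**Proposition 5:** As long as the choices satisfy (3), the base $\Gamma\cup\Delta$ remains equivalent to $\Sigma$. After $n$ such stages, $\pi_m=\pi$.

*Proof.* Assume the equivalence holds before step (b), and let $R$ be what remains of $\Gamma\cup\Delta$ once $K$ is removed. Then $\pi=\min(\pi_R,\pi_K)$. Put $L=C(t_i)\cup H$. By (3) and Proposition 1(a), $\pi\le\pi_L\le\pi_K$. Hence

$$\pi\ \le\ \min(\pi_R,\pi_L)\ \le\ \min(\pi_R,\pi_K)\ =\ \pi,$$

and the equivalence is preserved.

At the end $\Delta$ mentions no variable, so $\pi_\Delta$ is constant. As $\pi_\Delta\ge\pi$ and $\Sigma$ is consistent, this constant is $1$. Thus $\pi=\pi_\Gamma=\pi_m$. ∎

In particular, if the earlier stages satisfied (3), then $\pi\le\pi_K$ at the current stage, so

$$\Pi(xu)\le\pi_K(xu). \tag{4}$$

### 5.2 Choosing the conditional possibilities

Equation (2) suggests the choice

$$t_i(x\mid u)=\Pi(x\mid u),\qquad H=\{(\neg u,\ 1-\Pi(u))\}_u. \tag{5}$$

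**Theorem 1:** For every consistent base and every numbering of its variables, the procedure with choice (5) builds a min-based graph satisfying (R1)–(R3).

*Proof.* Here $\pi_H(u)=\Pi(u)$. By (2), the middle term of (3) is $\Pi(xu)$, so (3) reduces to (4). Proposition 5 gives (R1). The tables are normalized because $\Pi(xu)=\Pi(u)$ for some $x$. They are by definition the conditionals of $\Pi=\Pi_m$, which is (R2). Proposition 3 gives (R3). ∎

The construction works on the formulas. If $\Sigma$ has $r$ distinct weights, then (1) and binary search determine each $\Pi(xu)$ with at most $\lceil\log_2(r+1)\rceil$ satisfiability tests, and $\Pi(u)=\max_x\Pi(xu)$. As in [1], the size of a table is exponential in the number of parents.

The construction also follows the structure of the base. Join two variables when they share a formula of $\Sigma$. Then, for $i=1,\dots,n$, join the later neighbours of $X_i$ to each other. If step (a) is skipped, the variables of each pending formula are pairwise joined, by induction on the stage. So every parent of $X_i$ is one of its later neighbours. Step (a) is not needed for correctness, but it can remove redundant formulas that would create extra links.

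### 5.3 The original algorithm

The algorithm of [1] first puts $\Sigma$ into clausal form and deletes the tautologies. At stage $i$ it handles the clauses whose first variable is $X_i$. Write such a clause as $(\ell\vee p,\alpha)$, with $\ell$ a literal on $X_i$. To *shorten* it is to replace it by $(p,\alpha)$, which is allowed when the current base entails $(p,\alpha)$. The steps are as follows.

1. One clause at a time, delete a clause entailed by the rest of the base, or shorten it if allowed.
2. Collect the remaining clauses with first variable $X_i$ into $K$.
3. Take the other variables of $K$ as the parents of $X_i$.
4. Replace $K$ by the clauses $\neg x\vee\neg u$, giving each the largest weight of a subclause of it in $K$.
5. Shorten these clauses wherever allowed.
6. Set $t_i(x\mid u)=1-\alpha$ for each surviving $(\neg x\vee\neg u,\alpha)$, and set the other entries to $1$.

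**Theorem 2:** For every consistent base and every numbering of its variables, each run of this algorithm builds a min-based graph satisfying (R1)–(R3).

*Proof.* We check that it is a run of the procedure of Section 5.1. A formula is false exactly when one of its clauses is false, and a tautology is never false. By (1), the deletions and shortenings preserve the distribution as well. So the preprocessing and Step 1 are cases of (a), and Steps 2–3 are (b).

The subclauses of $\neg x\vee\neg u$ in $K$ are the clauses of $K$ false at $xu$. Step 4 therefore assigns the weight $1-\pi_K(xu)$, and preserves the distribution by Proposition 1(a). By (1), Step 5 shortens this clause exactly when $\Pi(u)\le\pi_K(xu)$. Thus Steps 4–6 make the following choice for each pair $x,u$:

- if $\pi_K(xu)<\Pi(u)$, set $t_i(x\mid u)=\pi_K(xu)$;
- otherwise, set $t_i(x\mid u)=1$ and put $(\neg u,\ 1-\pi_K(xu))$ into $H$.

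In either case $t_i(x\mid u)$ or $\pi_H(u)$ is at most $\pi_K(xu)$. Moreover $t_i(x\mid u)\ge\Pi(xu)$ by (4), and $\pi_H(u)\ge\Pi(u)\ge\Pi(xu)$. So (3) holds, and Proposition 5 gives (R1).

Each entry is now either $1$ or less than $\Pi(u)=\Pi_m(u)$. Proposition 4 gives normalization and (R2), and Proposition 3 gives (R3). ∎

This establishes Propositions 13 and 14 of [1] for exactly the graph constructed there.

**Example** (the base of [1, Example 7], with one variable renamed): Let

$$\Sigma=\{(a\vee b,\,.6),\ (c\vee a,\,.5),\ (c\vee b,\,.5)\},$$

with the ordering $C,A,B$. The first stage gives $\mathrm{Par}(C)=\{A,B\}$. Both choices set $t_1(\neg c\mid a\neg b)=t_1(\neg c\mid\neg a\,b)=.5$ and all other entries to $1$. In particular $t_1(\neg c\mid\neg a\neg b)=1$, since the context $\neg a\neg b$ already has possibility $.4$. Choice (5) returns $(a\vee b,.6)$ to the pending base, while the original algorithm returns $(a\vee b,.5)$. In both cases $A$ then has the single parent $B$, and the only further entry below $1$ is $t_2(\neg a\mid\neg b)=.4$.

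## 6 Conclusion

The translation of a consistent base into a min-based graph rests on two facts. Any elimination of variables that respects (3) preserves the distribution. In a min-based graph, the descendants of a variable can always be given values whose entries are $1$. When the true conditionals are used as tables, (3) follows at once from the definition of conditioning, and recovery needs no proof. The algorithm of [1] is a second solution of the same inequalities.

The step from (3) to Proposition 5 uses the idempotence of the minimum. The argument therefore does not cover the translation of bases into product-based graphs, which is the subject of [3].
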